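\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[margin=22mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}{Claim}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}

\title{Graphical One-Sided Markets with Random Preferences Can Need\\ Stretched-Exponentially Many Trades, Even with Coalitions of Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how long the agents of a graphical one-sided market keep trading before they reach a stable allocation. Finding a two-stable allocation is $\mathtt{PLS}$-complete, but the known hard instances converge in expected polynomial time once their valuations are slightly perturbed. We show that slow convergence in general survives both random preferences and unrestricted cooperation.

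For infinitely many $n$, we construct an agent graph and an item graph on $n$ vertices with the following property. Draw every edge weight and every valuation independently and uniformly from $[0,1]$, and let exchanges be free of cost. With high probability there is an initial allocation, depending on the draw, from which every maximal sequence of blocking exchanges ends in the core, but no sequence reaches even a two-stable allocation in fewer than $2^{n^{\Omega(1)}}$ exchanges. The coalitions may have any size and may trade in any order.
\end{abstract}

\section{Introduction}
An allocation of indivisible items is seldom final. Tenants exchange rooms, students exchange places, and lottery winners resell what they have won. An allocation is stable if no group of agents can exchange their items so that all of them gain. One reason to study stable allocations is that they are where such trading stops. This reason is convincing only if trading stops soon.

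It does stop soon when agents care only about their own items. Every trader climbs her preference list, so $n$ agents make fewer than $n^2$ exchanges. In the graphical one-sided market of Massand and Simon \cite{MS19}, agents also benefit from holding items next to those of their friends, so a trade can hurt an agent who takes no part in it. With symmetric friendships, trading in pairs still stops at a $2$-stable allocation, but finding one is $\mathtt{PLS}$-complete \cite{MS19}. Ishizuka \cite{Ish23}, who set out to understand what agents do after the items are allocated, added exchange costs to the model. He showed that pairwise trading still stops, and that $\mathtt{PLS}$-hardness holds with five friends per agent.

These results leave two reasons for optimism. The first is noise. The hard instances need weights that are specified to exponential precision, and smoothed analysis has removed such instances from many local search problems. It removes these too (Proposition~\ref{prop:sparse}). The second is cooperation. The model allows exchanges among any number of agents, and a large coalition might achieve at once what takes pairs a long time. This paper asks whether noise and cooperation together guarantee a short path to stability.

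\subsection{Our Contributions}
We prove that they do not (Theorem~\ref{thm:main}). We construct agent graphs and item graphs for which, with independent uniform weights and valuations and no exchange costs, the following holds with high probability. There is an initial allocation from which trading always ends in a core-stable allocation, while every sequence of blocking exchanges needs at least $2^{n^{1/63}}$ exchanges to reach a $2$-stable one. We have not optimized the exponent.

The bound holds for every order of trades and for coalitions of every size, so it applies to $k$-stability for all $k \ge 2$ at once. No number in the market is chosen by an adversary. Hence it is also a smoothed lower bound, for every bound $\phi\ge1$ on the densities of the weights and valuations. The two graphs are designed, and the initial allocation is chosen after the draw. This matches the usual smoothed analysis of local search, whose upper bounds hold simultaneously for all initial solutions.

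The main difficulty is that every trader must gain strictly. An agent who trades exponentially often returns to the same items, so other agents' trades must take her gains away again, to exponential precision. We achieve this with random weights by controlling the \emph{order} in which friends move. A second construction ensures that any coalition that tries to skip ahead contains a member who loses.

\subsection{Related Works}
Paths to stability were studied for two-sided markets by Roth and Vande Vate \cite{RV90}. Short paths always exist there, although random paths can be exponentially long \cite{AGMRV11}. Without valuations, the graphical market is a seat arrangement problem in the sense of Bodlaender et al.\ \cite{BHJOOZ20}.

Smoothed analysis is due to Spielman and Teng \cite{ST04}. For local Max-Cut, flipping single vertices can take exponential time under every pivot rule \cite{MT10,MS24}. Its smoothed running time is polynomial for logarithmic degree \cite{ET11,GGM22} and for complete graphs \cite{ABPW17}, and at most quasi-polynomial on all graphs \cite{ER17,CGVYZ20}. Quasi-polynomial bounds also hold for network coordination games with a constant number of strategies \cite{BKM20}, and for swaps in graph bisection when all pairs of vertices have perturbed weights \cite{CGVY24}. The last problem corresponds to an item graph made of two cliques. Our theorem shows that no quasi-polynomial bound holds for graphical markets in general.

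The closest work is that of Michel and Scott \cite{MS24}. They give graphs with random weights on which local search for Max-Cut, flipping up to three vertices at a time, has executions of length $2^{\Omega(\sqrt n)}$. Their initial cut is random, which is stronger than what we obtain. On the other hand, their long executions are avoided by the greedy pivot rule, and a move only has to improve the total. We take two ideas from their paper. One is to set the incentives of a moving vertex through many stationary neighbors, using Lueker's theorem on random subset sums \cite{Lue98}. The other, common to many lower bounds for local search, is a chain of levels in which each level makes the next one run several times.

\section{Preliminaries}
We write $[n]=\{1,\dots,n\}$ and $\mathbb{Z}_Q$ for the residues modulo $Q$. The \emph{distance} between two residues is their distance on the cycle $\mathbb{Z}_Q$.

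\subsection{Graphical One-Sided Matching Problems}
We use the model of \cite{Ish23} with all exchange costs equal to zero, which is the symmetric model of \cite{MS19}. There are a set $N$ of $n$ agents and a set $A$ of $n$ items. The \emph{agent graph} on $N$ and the \emph{item graph} on $A$ are simple and undirected. Each edge $e$ of the agent graph has a weight $w_e>0$, and each agent $x$ has a valuation $v_x:A\to\mathbb{R}_{\ge0}$.

An \emph{allocation} is a bijection $\pi:N\to A$. An edge $\{x,y\}$ of the agent graph is \emph{satisfied} if $\pi(x)$ and $\pi(y)$ are adjacent. The utility $u_x(\pi)$ is $v_x(\pi(x))$ plus the total weight of the satisfied edges at $x$.

When $\pi$ is replaced by another allocation $\pi'$, the agents with $\pi'(x)\ne\pi(x)$ are the \emph{movers}. The replacement is a \emph{blocking exchange} if $u_x(\pi')>u_x(\pi)$ for every mover $x$. An exchange with two movers is a \emph{swap}. An allocation is \emph{$k$-stable} if it has no blocking exchange with at most $k$ movers, and \emph{core-stable} if it has none at all.

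\begin{definition}
A \emph{trading sequence} from $\pi_0$ is a sequence $\pi_0,\pi_1,\dots$ in which each allocation arises from the previous one by a blocking exchange, with any number of movers. Its \emph{length} is the number of exchanges.
\end{definition}

\begin{definition}
The \emph{random market} on an agent graph and an item graph has all $w_e$ and all $v_x(a)$ independent and uniform on $[0,1]$.
\end{definition}

\subsection{Random Subset Sums}
Besides Chernoff--Hoeffding bounds, we use one known result.

\begin{lemma}[Lueker \cite{Lue98}]\label{lem:subset}
There is a constant $\kappa>0$ such that the following holds for all large $t$. If $X_1,\dots,X_t$ are independent and uniform on $[0,1]$, then with probability at least $1-2^{-\kappa t}$, every number in $[t/6,t/3]$ is within $2^{-\kappa t}$ of $\sum_{i\in S}X_i$ for some $S\subseteq[t]$.
\end{lemma}

The form in \cite[Lemma 3.1]{MS24}, derived from \cite[Corollary 3.3]{Lue98}, makes this assertion for the interval $[-t/5,t/5]$ and the sums $\sum_i\pm X_i$. Our form follows by adding $\sum_iX_i$ and halving, since $|\sum_iX_i-t/2|\le t/100$ with probability $1-2^{-\Omega(t)}$.

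\section{Main Results}
Throughout, $h$ is a sufficiently large integer, $M$ is the odd number among $h^3$ and $h^3+1$, and $\varepsilon=4^{-h}$.

\subsection{Slow Trading with Random Weights}
We first draw only the weights at random, and choose the valuations after seeing them.

\begin{lemma}\label{lem:gears}
There are an agent graph of maximum degree at most $3M+6$ and an item graph, each on the same number $O(h^{28})$ of vertices, with the following property. Let the weights be independent and uniform on $[0,1]$. With probability at least $1-2^{-h/3}$, there are valuations $v^*$ with values in $[0,5M]$ and an allocation $\pi_0$ such that, whenever the actual valuations differ entrywise from $v^*$ by at most $\varepsilon/4$, up to a common additive constant,
\begin{enumerate}[label=(\alph*)]
\item every trading sequence from $\pi_0$ is finite, and
\item every trading sequence from $\pi_0$ to a $2$-stable allocation has length at least $2^{h/2}$.
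\end{enumerate}
\end{lemma}
\begin{proof}[Proof outline]
The full proof is in Appendix~\ref{app:gears}. Each agent walks around a cyclic track of items. The agents form levels $0,\dots,h$. Those of one level step in a fixed cyclic order, and each level turns twice as fast as the level above it.

Every step should bring a tiny gain, so an agent must lose a tiny amount per revolution through the steps of others. Consider friends $x$ and $y$, joined by an edge of weight $w$, who are both about to step. First $x$ takes an item that she values $w$ more, and the edge breaks. Then $y$ takes an item that she values $w$ less, and the edge is restored. Each is indifferent to her own step, yet utility $w$ has passed from $y$ to $x$. The valuations determine whether such a transfer takes place. By Lemma~\ref{lem:subset}, we can select transfers so that every agent has an exponentially small positive net loss per revolution.

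To provide trading partners, we run many copies of this system on shared items. A step in one copy is a swap with the same step in another copy.

It remains to stop large coalitions. An agent who jumps along her track loses many edges unless a large part of her level comes along. We let some agents, the \emph{observers}, benefit when a designated friend holds an item from a certain set. The friend's valuation cancels this benefit for the friend herself, so single steps are unaffected. The sets are chosen so that every large joint move hurts many observers, who then refuse to take part.
\end{proof}

\subsection{Slow Trading with Random Weights and Valuations}
The next lemma moves the choice of valuations into the initial allocation. We call the given agents and items \emph{old}, and the added ones \emph{new}.

\begin{lemma}\label{lem:switch}
Consider an agent graph of maximum degree at most $3M+6$ and an item graph, each on $n_0=O(h^{28})$ vertices. They can be extended by $200M^2n_0^2$ new agents and as many new items so that the random market on the extension has the following property with probability $1-2^{-\Omega(M)}$.

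For all valuations $v^*$ of the old agents for the old items with values in $[0,5M]$, there are an allocation $\omega$ of the new items to the new agents and valuations $\tilde v$ with $|\tilde v_x(a)-25M-v^*_x(a)|\le\varepsilon/4$ such that every trading sequence from an allocation extending $\omega$ satisfies the following.
\begin{enumerate}[label=(\alph*)]
\item At all times the old agents hold the old items. Moreover, for every arrangement of these items among them, their utilities are those of the old market with valuations $\tilde v$.
\item There is no infinite run of consecutive exchanges in which no old agent moves.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof outline]
The full proof is in Appendix~\ref{app:switch}. For every old agent $x$ and old item $a$ we add many switches. A switch consists of two cliques of agents placed on two cliques of items. In one of its two positions it gives $x$ a random bonus whenever she holds $a$. By Lemma~\ref{lem:subset}, the bonuses can approximate any required value. No agent leaves her clique of items alone, and too many are content with their items for a whole group to move.
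\end{proof}

\begin{theorem}\label{thm:main}
For infinitely many $n$, there are an agent graph and an item graph on $n$ vertices whose random market has, with probability at least $1-2^{-n^{1/63}}$, an allocation $\pi$ such that
\begin{enumerate}[label=(\alph*)]
\item every trading sequence from $\pi$ is finite, so every maximal one ends in a core-stable allocation, and
\item every trading sequence from $\pi$ to a $2$-stable allocation has length at least $2^{n^{1/63}}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:switch} to the graphs of Lemma~\ref{lem:gears}. The extension has $n=O(h^{62})$ agents. With probability at least $1-2^{-h/4}$, the conclusions of both lemmas hold. Take $v^*$ and $\pi_0$ from Lemma~\ref{lem:gears}, take $\omega$ and $\tilde v$ from Lemma~\ref{lem:switch}, and let $\pi=\pi_0\cup\omega$.

Restrict a trading sequence from $\pi$ to the old agents, and delete the exchanges in which none of them moves. By Lemma~\ref{lem:switch}(a), the result is a trading sequence from $\pi_0$ in the old market with valuations $\tilde v$. It is finite by Lemma~\ref{lem:gears}(a), so the original sequence is finite by Lemma~\ref{lem:switch}(b).

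A blocking swap of the old market is also a blocking swap of the extension. Hence, if the original sequence ends in a $2$-stable allocation, so does its restriction, and the length is at least $2^{h/2}$. Finally, $h/4\ge n^{1/63}$ for large $h$.
\end{proof}

\subsection{Polynomial-Time Convergence}
Some agents in Theorem~\ref{thm:main} have $n^{\Omega(1)}$ friends. The standard argument for local search at low degree \cite{ET11,GGM22} shows that this is unavoidable. It also shows that the bounded-degree instances of \cite{MS19,Ish23} converge quickly under noise.

\begin{proposition}\label{prop:sparse}
Let the agent graph have maximum degree $d$ and fixed weights in $(0,1]$. Let the values $v_x(a)\in[0,1]$ be independent with densities at most $\phi$. Then the longest sequence of blocking swaps, over all initial allocations, has expected length $O(\phi\,3^dn^6\log n)$. The same holds with any fixed exchange costs.
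\end{proposition}
\begin{proof}
With exchange costs \cite{Ish23}, an agent $x$ pays $c_x(a,b)\in\mathbb{R}$ to give up $a$ for $b$. A swap blocks if the two payments have a non-negative sum and both agents gain after paying.

Let $\Phi(\pi)\in[0,n^2]$ be the sum of all $v_x(\pi(x))$ and of the weights of all satisfied edges. As observed in \cite{MS19,Ish23}, a swap changes $\Phi$ by the sum of the two movers' utility changes. So a blocking swap raises $\Phi$ by at least the sum of their net gains, and a sequence of $t$ blocking swaps contains a net gain in $(0,n^2/t]$.

Every net gain has the form $v_x(b)-v_x(a)-c_x(a,b)+\sum_{e\ni x}\sigma_ew_e$ with $a\ne b$ and $\sigma_e\in\{-1,0,1\}$. There are at most $3^dn^3$ such expressions, and each has density at most $\phi$. Thus a sequence of length $t$ exists with probability at most $\phi3^dn^5/t$. Summing over $t\le n!$ gives the bound.
\end{proof}

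\begin{remark}
If weights and valuations lie in $[0,1]$ and the payments of every blocking swap sum to at least $g>0$, the same potential allows at most $n^2/g$ swaps on any pair of graphs. A small fee therefore guarantees fast pairwise convergence, whereas random preferences do not.
\end{remark}

\section{Conclusions}
We have constructed graphical one-sided markets in which all weights and valuations are random, the core is non-empty, and trading from a suitable allocation reaches the core, but only after $2^{n^{\Omega(1)}}$ exchanges. Neither the order of the trades nor the size of the coalitions can avoid this.

Two questions remain open. Our initial allocation depends on the realized preferences, and we do not know whether a superpolynomial bound for every order of trades holds from an allocation fixed in advance. Our graphs are also specially designed. It would be interesting to know whether short paths to stability exist in random markets whose item graph is a path or a grid.

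\begin{thebibliography}{99}
\bibitem{AGMRV11} H.~Ackermann, P.~W. Goldberg, V.~S. Mirrokni, H.~R\"oglin, and B.~V\"ocking. Uncoordinated two-sided matching markets. \emph{SIAM Journal on Computing}, 40(1), 2011.
\bibitem{ABPW17} O.~Angel, S.~Bubeck, Y.~Peres, and F.~Wei. Local max-cut in smoothed polynomial time. In \emph{STOC}, 2017.
\bibitem{BHJOOZ20} H.~L. Bodlaender, T.~Hanaka, L.~Jaffke, H.~Ono, Y.~Otachi, and T.~C. van der Zanden. Hedonic seat arrangement problems. arXiv:2002.10898, 2020.
\bibitem{BKM20} S.~Boodaghians, R.~Kulkarni, and R.~Mehta. Smoothed efficient algorithms and reductions for network coordination games. In \emph{ITCS}, 2020.
\bibitem{CGVY24} X.~Chen, C.~Guo, E.-V. Vlatakis-Gkaragkounis, and M.~Yannakakis. Smoothed complexity of SWAP in local graph partitioning. arXiv:2305.15804, 2023.
\bibitem{CGVYZ20} X.~Chen, C.~Guo, E.-V. Vlatakis-Gkaragkounis, M.~Yannakakis, and X.~Zhang. Smoothed complexity of local max-cut and binary max-CSP. In \emph{STOC}, 2020.
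\bibitem{ET11} R.~Els\"asser and T.~Tscheuschner. Settling the complexity of local max-cut (almost) completely. In \emph{ICALP}, 2011.
\bibitem{ER17} M.~Etscheid and H.~R\"oglin. Smoothed analysis of local search for the maximum-cut problem. \emph{ACM Transactions on Algorithms}, 13(2), 2017.
\bibitem{GGM22} Y.~Giannakopoulos, A.~Grosz, and T.~Melissourgos. On the smoothed complexity of combinatorial local search. arXiv:2211.07547, 2022.
\bibitem{Ish23} T.~Ishizuka. Graphical one-sided markets with exchange costs. arXiv:2305.12604, 2023.
\bibitem{Lin69} B.~Lindstr\"om. Determination of two vectors from the sum. \emph{Journal of Combinatorial Theory}, 6, 1969.
\bibitem{Lue98} G.~S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. \emph{Random Structures \& Algorithms}, 12(1), 1998.
\bibitem{MS19} S.~Massand and S.~Simon. Graphical one-sided markets. In \emph{IJCAI}, pages 492--498, 2019.
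\bibitem{MS24} L.~Michel and A.~Scott. Superpolynomial smoothed complexity of 3-FLIP in local max-cut. arXiv:2310.19594, version of September 2024.
\bibitem{MT10} B.~Monien and T.~Tscheuschner. On the power of nodes of degree four in the local max-cut problem. In \emph{CIAC}, 2010.
\bibitem{RV90} A.~E. Roth and J.~H. Vande Vate. Random paths to stability in two-sided matching. \emph{Econometrica}, 58(6), 1990.
\bibitem{ST04} D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51(3), 2004.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:gears}}\label{app:gears}
Let $M_\ell=M$ for even $\ell$ and $M_\ell=M+2$ for odd $\ell$. These two numbers are odd and coprime. Put
\[
m=h^2,\qquad \rho=\lfloor M/10\rfloor,\qquad P=M(M+2),\qquad Q=32P\bigl(4m(M+2)+1\bigr),\qquad \eta=3\varepsilon Q.
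\]
Let $D$ be the least integer with $D\ge M/100$ and $D\equiv2\pmod3$. Note that $Q=O(h^{11})$ and $3\eta<2^{-h/2}$.

\subsection{The Graphs}
\paragraph{Agents and items.}
Take a field $\mathbb{F}$ of characteristic two with $(h+1)Q\le|\mathbb{F}|<2(h+1)Q$. Choose distinct elements $\xi_{\ell,c}\in\mathbb{F}$ for $0\le\ell\le h$ and $c\in\mathbb{Z}_Q$. In the group $\Gamma=\mathbb{Z}_2\times\mathbb{F}\times\mathbb{F}$, define
\[
\gamma_\ell(c)=(c\bmod2,\ \xi_{\ell,c},\ \xi_{\ell,c}^3).
\]
This is the classical binary Sidon set \cite{Lin69} with a parity coordinate added: the sum of two distinct elements determines them. Indeed, $\xi^3+\zeta^3=(\xi+\zeta)\bigl((\xi+\zeta)^2+\xi\zeta\bigr)$, so for $\xi\ne\zeta$ the sum determines both $\xi+\zeta$ and $\xi\zeta$.

The agents are the triples $(\ell,i,z)$ with \emph{level} $\ell\in\{0,\dots,h\}$, \emph{index} $i\in[M_\ell]$ and \emph{copy} $z\in\Gamma$. The \emph{parity} of a copy is its first coordinate. The items are the triples $\langle\ell,i,\alpha\rangle$ with the same ranges. There are $O(h^{28})$ of each.

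We describe the position of agent $(\ell,i,z)$ by a \emph{counter}, an integer $c\equiv i\pmod{M_\ell}$. With counter $c$ she holds the item
\[
\langle\ell,\ i,\ z+\gamma_\ell(c)\rangle .
\]
These items form her \emph{track}, and an item on her track determines her counter modulo $Q$. She \emph{makes step $c$}, or steps forward, when her counter changes from $c$ to $c+M_\ell$. Thus, in each level of each copy, every step $c\ge1$ belongs to exactly one agent. It has been \emph{made} if her counter exceeds $c$.

The \emph{partner} of step $c$ in level $\ell$ of copy $z$ is step $c$ in level $\ell$ of copy $z+\gamma_\ell(c)+\gamma_\ell(c+M_\ell)$. Two partner steps together are a swap. Their copies have different parities because $M_\ell$ is odd.

Some agents have special tasks, determined by their indices.
\begin{itemize}
\item The \emph{drivers} have the indices $1,4,\dots,3m-2$.
\item The \emph{pacers} have the indices $i\equiv2\pmod3$.
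\item The \emph{observers} have the indices $i\equiv0\pmod3$ with $i+D\le M_\ell$. The \emph{target} of observer $i$ is the pacer $i+D$ of the same level and copy.
\end{itemize}

\paragraph{Checkpoints.}
For $0\le\ell<h$, list the tuples $(j,i,\sigma,b)$ in order of non-decreasing $j$, where $j\in[M_{\ell+1}]$, $i$ is a driver index, $\sigma\in\{+1,-1\}$ and $b\in\mathbb{Z}_2$. Assign to the $u$-th tuple the unique integer $s=s_\ell(j,i,\sigma,b)$ with
\[
(16u+4)P\le s<(16u+5)P,\qquad s\equiv i \pmod{M_\ell},\qquad 2s\equiv j\pmod{M_{\ell+1}}.
\]
In every copy of parity $b$, and for every $k\ge0$, the step $s+kQ/2$ of driver $i$ in level $\ell$ and the step $2s+kQ$ of agent $j$ in level $\ell+1$ form a \emph{checkpoint} of sign $\sigma$. Its two \emph{parties} are the \emph{parent} $i$ and the \emph{child} $j$. The \emph{head} of the checkpoint is the parent if $\sigma=+1$ and the child if $\sigma=-1$. The other party is the \emph{tail}. The \emph{status} of the checkpoint is the pair of bits that say whether the head and the tail, in this order, have made their steps.

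Modulo $16P$, parents' steps lie in $[4P,5P)$ and children's steps lie in $[8P,10P)$. It follows that, within one level, the step numbers used by checkpoints differ pairwise by at least $P$, even if both parities are taken together. They also differ by at least $P$ from every multiple of $Q$.

The \emph{window} of index $j$ in level $\ell+1$ is the smallest interval containing all the numbers $2s_\ell(j,\cdot,\cdot,\cdot)$, extended by $3M$ on both sides and read modulo $Q$. The windows of one level are at distance at least $P$ from each other. Level $0$ has no windows.

\paragraph{The observed sets.}
The \emph{values} of an agent are the residues in $\mathbb{Z}_Q$ that her counter can take.

\begin{claim}\label{cl:B}
For each level $\ell$ there is a set $B_\ell\subseteq\mathbb{Z}_Q$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $B_\ell$ contains every value of a target that lies in her observer's window.
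\item Let $J$ consist of $\rho$ consecutive residues, all at distance at least $M_\ell$ from a residue $c'$. Then there are at least $M/400$ observer--target pairs such that both have a value in $J$, the target's value in $J$ belongs to $B_\ell$, and none of the target's values at distance less than $M_\ell$ from $c'$ belongs to $B_\ell$.
\end{enumerate}
\end{claim}
\begin{proof}
Include each residue independently with probability $1/2$, and fix $J$ and $c'$. At least $(\rho-2D)/3-2\ge M/40$ pairs have values in $J$. A target has at most two values at distance less than $M_\ell$ from $c'$, and they lie outside $J$. So these pairs qualify independently, each with probability at least $1/8$. Fewer than $M/400+1$ qualify with probability $2^{-\Omega(M)}$. There are at most $Q^2$ choices of $(J,c')$, so some set works for all of them.

Now add the residues required by (a). The residues at distance less than $M_\ell$ from $c'$ meet at most one window, so at most one pair is lost.
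\end{proof}

\paragraph{Edges.}
Every edge of the agent graph joins two agents of the same copy. We list the edges together with the rule for when they are satisfied.
\begin{itemize}
\item A \emph{watch edge} joins each observer to her target. It is satisfied if and only if the target's counter lies in $B_\ell$ modulo $Q$.
\item An \emph{order edge} joins every other pair of agents in a level $\ell$. It is satisfied if and only if their counters are at distance less than $M_\ell$ in $\mathbb{Z}_Q$.
\item A \emph{pace edge} joins each pacer of level $\ell$, with counter $c$, to each pacer of level $\ell+1$, with counter $c'$. It is satisfied if and only if $2c-c'$ is congruent modulo $Q$ to an integer in $[-M_{\ell+1},2M_\ell]$.
\item A \emph{transfer edge} joins each driver $i$ of level $\ell$, with counter $c$, to each agent $j$ of level $\ell+1$, with counter $c'$. Let $s^\pm=s_\ell(j,i,\pm1,b)$, where $b$ is the parity of the copy. The edge is \emph{unsatisfied} if and only if $(c\bmod Q/2,\ c'\bmod Q)$ equals $(s^++M_\ell,\ 2s^+)$ or $(s^-,\ 2s^-+M_{\ell+1})$.
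\end{itemize}
The maximum degree is at most $3M+6$.

We define the item graph so that it realizes these rules. Whenever the edge between $(\ell,i,z)$ and $(\ell',i',z)$ is to be satisfied at counters $c$ and $c'$, we join the items $\langle\ell,i,z+\gamma_\ell(c)\rangle$ and $\langle\ell',i',z+\gamma_{\ell'}(c')\rangle$. These two items determine $\gamma_\ell(c)+\gamma_{\ell'}(c')$. Hence they determine $c$ and $c'$ modulo $Q$, and then $z$. So there are no conflicts, and the rules hold exactly whenever both endpoints of an edge are on their tracks.

\subsection{The Valuations}
With probability $1-h^{O(1)}2^{-h/2}$, the weights have the following properties.
\begin{enumerate}[label=(W\arabic*)]
\item Every edge has weight at least $2^{-h/2}$, which exceeds $3\eta$.
\item Any set of at least $M/500$ order edges at one agent has total weight more than $7m$.
\end{enumerate}
For (W2), with probability $1-2^{-\Omega(M)}$ no agent has more than $M/1000$ order edges of weight below $1/2000$. The total is then at least $M/(2\cdot10^6)>7m$.

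Given numbers $f_e\in\{-1,0,1\}$ on the transfer edges, let $\inn(x)$ be the sum of $f_ew_e$ over the edges whose child is $x$. Let $\out(x)$ be the same sum over the edges whose parent is $x$. Thus $\out(x)=0$ unless $x$ is a driver of a level less than $h$.

\begin{claim}\label{cl:signs}
With probability $1-2^{-\Omega(m)}$, the numbers $f_e$ can be chosen so that the following hold.
\begin{enumerate}[label=(\alph*)]
\item For every agent $x$ outside level $0$, the number $\delta_x=(\inn(x)-2\out(x))/Q$ lies in $[\varepsilon,3\varepsilon]$.
\item For every driver $x$ we have $|\out(x)|\le2$. For every $j$, the part of $\out(x)$ that comes from non-driver children of index at most $j$ also lies in $[-2,2]$.
\end{enumerate}
\end{claim}
\begin{proof}
Fix a copy. For $\ell=h,h-1,\dots,1$, we process the agents of level $\ell$ one at a time and choose $f$ on the edges to their parents. Let $\Lambda_\ell$ be the sum of $\out$ over level $\ell$. Then $\Lambda_h=0$, and (a) for level $\ell$ gives $2\Lambda_\ell\le\Lambda_{\ell-1}\le2\Lambda_\ell+(M+2)\eta$. So, when we reach level $\ell$, we have $0\le\Lambda_\ell\le2^h(M+2)\eta\le1$.

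Process the non-drivers first, by increasing index. Then process the drivers in an order that keeps the partial sums of their values $\out$ in $[-2,2]$. To find this order, take a value of sign opposite to the current sum whenever one remains. If none remains and the sum is non-zero, it moves monotonically to $\Lambda_\ell$.

Call the part of $\out(x)$ chosen so far the \emph{load} of a driver $x$ of level $\ell-1$. We keep every load in $[-2,2]$, which gives (b). The loads sum to the total of $\inn$ over the processed agents, and this has absolute value at most $4+(M+2)\eta\le5$. Hence at most $(2m+5)/3\le3m/4$ loads exceed $1$, and at most $3m/4$ are below $-1$. So there are disjoint sets $S^+$ and $S^-$ of $\lfloor m/8\rfloor$ drivers each, with loads at most $1$ in $S^+$ and at least $-1$ in $S^-$.

Let $y$ be the next agent. The $t=2\lfloor m/8\rfloor$ weights between $y$ and $S^+\cup S^-$ have not been examined yet. Let $W$ be the total weight between $y$ and $S^-$. With probability $1-2^{-\Omega(m)}$, the number $W+2\out(y)+2\varepsilon Q$ lies in $[t/6,t/3]$ and, by Lemma~\ref{lem:subset}, is within $2^{-\kappa t}\le\varepsilon Q$ of the total weight between $y$ and some $S\subseteq S^+\cup S^-$.

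Put $f_e=1$ on the edges to $S\cap S^+$, put $f_e=-1$ on the edges to $S^-\setminus S$, and put $f_e=0$ on the other edges from $y$ to her parents. Then (a) holds for $y$, and the loads stay in $[-2,2]$. A union bound over all agents completes the proof.
\end{proof}

From now on we assume (W1), (W2) and the conclusion of Claim~\ref{cl:signs}. Together they hold with probability at least $1-2^{-h/3}$.

A checkpoint of an edge $e$ is \emph{open} if its sign equals $f_e$, and \emph{closed} otherwise. Let $x$ be an agent of a level $\ell\ge1$, and let $c>-M_\ell$ be a counter of $x$. Define $U_x(c)$ as the sum of the following terms:
\begin{itemize}
\item the term $\delta_xc$;
\item for each open checkpoint on an edge $e\ni x$ at which the step of $x$ is less than $c$, the term $+w_e$ if $x$ is its head and $-w_e$ if $x$ is its tail;
\item if $x$ is a target and $c\in B_\ell$ modulo $Q$, minus the weight of her watch edge.
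\end{itemize}
When $c$ increases by $Q$, the agent passes two open checkpoints on each edge with $f_e\ne0$ of which she is the parent, and one on each such edge of which she is the child. Therefore
\[
U_x(c+Q)-U_x(c)=\delta_xQ+2\out(x)-\inn(x)=0,
\]
and $U_x$ is a function on her track.

We need two bounds, for which we may assume $1\le c\le Q$. A parent meets her checkpoints in the order of her children's indices, twice over. By Claim~\ref{cl:signs}(b), they contribute at most $m+4$ in absolute value. The checkpoints at which she is the child contribute at most $m$. Hence
\begin{equation}\label{eq:range}
|U_x(c)|\le 2m+6\le3m.
\end{equation}
For an observer, $U_x(c)$ equals $\delta_xc$ before her window and $\delta_x(c-Q)$ after it. Hence
\begin{equation}\label{eq:idle}
|U_x(c)|\le\eta\quad\text{if $x$ is an observer and $c$ is outside her window.}
\end{equation}

For an agent $x$ outside level $0$, let $v^*_x$ be $4M+U_x(c)$ on her item with counter $c$, and $0$ off her track. For an agent of level $0$ with index $i$, let $v^*_x$ be $4M$ on her item with counter $i$, and $0$ elsewhere. In the initial allocation $\pi_0$, every agent's counter equals her index.

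We compute with $v^*$ below. Under the actual valuations, each utility change differs from the computed one by at most $\varepsilon/2$.

\subsection{Legal States}
The \emph{forbidden} status of a checkpoint is $(0,1)$ if it is open and $(1,0)$ if it is closed. In other words, the head must step first at an open checkpoint, and the tail must step first at a closed one.

A \emph{legal state} is an assignment of integer counters that gives an allocation and satisfies the following conditions in every copy.
\begin{enumerate}[label=(L\arabic*)]
\item The counters of level $\ell$ are $T_\ell+1,\dots,T_\ell+M_\ell$ for some $T_\ell\ge0$, and $T_0=0$.
\item The counters $c$ and $c'$ on each pace edge satisfy $-M_{\ell+1}\le2c-c'\le2M_\ell$ as integers.
\item No checkpoint has its forbidden status.
\item A step has been made if and only if its partner has been made.
\end{enumerate}
The numbers $T_\ell$ may depend on the copy. The initial state is legal. In a legal state, all order edges and pace edges are satisfied.

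Any five consecutive counters in a level include a pacer's. Applying (L2) to the largest and smallest counters of pacers gives $2(T_\ell-4)\le T_{\ell+1}+5$ and $T_{\ell+1}-4\le2(T_\ell+5)$. Thus
\begin{equation}\label{eq:pace}
|T_{\ell+1}-2T_\ell|\le14.
\end{equation}

Fix a legal state and a copy. The \emph{rear} of level $\ell$ is the interval $(T_\ell,T_\ell+\rho]$, and its \emph{front} is $(T_\ell+M_\ell-\rho,T_\ell+M_\ell]$. An assignment of counters in this copy is \emph{nearby} if it arises when some agents in the rears step forward and some agents in the fronts step backward. The legal state itself is nearby. A checkpoint with steps $s$ in level $\ell$ and $2s$ in level $\ell+1$ is \emph{current} if $|s-T_\ell|\le M/5$.

\begin{claim}\label{cl:near}
The following hold over all nearby assignments.
\begin{enumerate}[label=(\alph*)]
\item Each level takes part in at most one current checkpoint.
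\item A checkpoint that is not current has constant status, either $(0,0)$ or $(1,1)$.
\item The counter of each party to a current checkpoint is determined by her status bit.
\item A transfer edge is unsatisfied if and only if one of its checkpoints has status $(1,0)$.
\item If an observer is a party to a current checkpoint, her watch edge is satisfied.
\end{enumerate}
\end{claim}
\begin{proof}
All counters of level $\ell$ lie in $(T_\ell-\rho,T_\ell+M_\ell+\rho]$. By \eqref{eq:pace}, a current checkpoint has $|2s-T_{\ell+1}|\le2M/5+14$. Part (a) follows because the checkpoint steps of a level are at least $P$ apart. These bounds also force the parent's counter into $\{s,s+M_\ell\}$ and the child's into $\{2s,2s+M_{\ell+1}\}$, which is (c). If the child is an observer, her target's counter is within $2M$ of $2s$, and so lies in her window. Since parents are not observers, Claim~\ref{cl:B}(a) gives (e).

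If $s>T_\ell+M/5$, then $2s>T_{\ell+1}+\rho$, and neither step is made. If $s<T_\ell-M/5$, then $2s<T_{\ell+1}-\rho$, and both are made. This is (b).

By (b) and (c), status $(1,0)$ puts the counters at one of the two unsatisfied pairs. Conversely, the counters $c,c'$ on a transfer edge satisfy $|2c-c'|\le5M$. So, if they are congruent to an unsatisfied pair, they equal that pair plus $(kQ/2,kQ)$ for a single $k\ge0$. The corresponding checkpoint has status $(1,0)$. This is (d).
\end{proof}

Suppose that the copy passes from the legal state to a nearby assignment, and let $x$ be a mover of a level $\ell\ge1$. Her utility changes by $\delta_xM_\ell$ for a forward step, or by $-\delta_xM_\ell$ for a backward step, plus one term for each of her edges. We have $\varepsilon\le\delta_xM_\ell\le\eta$. The term of an edge $e$ combines the change in its satisfaction with the change in the part of $U_x$ that involves $w_e$. These terms are as follows.
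\begin{itemize}
\item An order edge or pace edge contributes $-w_e$ if it breaks, and $0$ otherwise.
\item A watch edge contributes $0$ for the target. It contributes $0$ for the observer unless the target moves.
\item A transfer edge contributes $0$ unless it has a current checkpoint. In that case it contributes $w_e$ times the change in the following table, where forbidden statuses are starred.
\end{itemize}
\begin{center}
\begin{tabular}{lcccc}
\toprule
status (head, tail) & $(0,0)$ & $(1,0)$ & $(0,1)$ & $(1,1)$\\
\midrule
closed, either party & $1$ & $0^*$ & $1$ & $1$\\
open, head & $1$ & $1$ & $1^*$ & $2$\\
open, tail & $1$ & $0$ & $0^*$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Blocking Exchanges Preserve Legality}
Consider any blocking exchange from a legal state. Before it, every utility is at least $4M-3m$. An item of value $0$ gives utility at most $3M+6$. So level $0$ does not move, and all other agents stay on their tracks.

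By Claim~\ref{cl:near}, an agent has at most two unsatisfied edges before the exchange: a watch edge and a transfer edge. By \eqref{eq:range}, her valuation rises by at most $6m$. Thus (W2) implies that
\begin{equation}\label{eq:barrier}
\text{every mover loses fewer than $M/500$ order edges.}
\end{equation}

\begin{claim}\label{cl:jump}
In every copy, the result of the exchange is described by a nearby assignment.
\end{claim}
\begin{proof}
Let $x$ be a mover in level $\ell$. Represent her new counter by an integer $c'$ with $|c'-T_\ell|\le Q/2$. Since she moves, $c'\notin(T_\ell,T_\ell+M_\ell]$. Suppose that she neither steps forward from the rear nor steps backward from the front. Then either $c'>T_\ell+M_\ell+\rho$, and we let $J$ be the rear, or $c'\le T_\ell-\rho$, and we let $J$ be the front. In both cases, all of $J$ is at distance at least $M_\ell$ from $c'$.

Take the pairs given by Claim~\ref{cl:B}(b). Discard the pair containing $x$, if there is one. Also discard any pair whose observer's window meets $J$ or contains a residue at distance less than $M_\ell$ from $c'$. At most three pairs are discarded. Both members of every remaining pair are joined to $x$ by order edges.

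Suppose that, for one remaining pair, both of these edges are satisfied after the exchange. Then both members have moved from $J$ to values at distance less than $M_\ell$ from $c'$. The target has left $B_\ell$, so the observer loses her watch edge, whose weight exceeds $3\eta$. The observer's old and new counters are outside her window. Hence all her other edges were satisfied before, and by \eqref{eq:idle} her valuation rises by at most $2\eta$. She is a mover who loses, which is impossible.

So $x$ loses an order edge to each remaining pair, at least $M/400-3\ge M/500$ edges in all. This contradicts \eqref{eq:barrier}.
\end{proof}

\begin{claim}\label{cl:forward}
Every mover steps forward. The new counters satisfy (L1)--(L3), and each $T_\ell$ increases by at most $\rho$.
\end{claim}
\begin{proof}
Fix a copy. We repeatedly use the following consequence of (W1):
\begin{quote}
$(*)$ If none of a mover's edge terms is positive, then all of them are zero and she steps forward.
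\end{quote}
Indeed, a negative term outweighs $\delta_xM_\ell+\varepsilon/2$, and a backward step with zero terms is a loss.

\emph{Transfer edges.} Consider a current checkpoint. By Claim~\ref{cl:near}(a) and (e), no other edge gives a positive term to a party who moves. By $(*)$, her table entry therefore does not decrease. By Claim~\ref{cl:near}(c), a party moves exactly when her bit changes.

If the checkpoint is closed, the entries start at their maximum $1$. They stay at $1$, and the forbidden status does not arise.

Suppose that it is open. From $(0,0)$ the tail cannot move, so the only possible change is to $(1,0)$. From $(1,1)$ the head cannot move, so the only possible change is again to $(1,0)$. In these two changes, and in all three changes from $(1,0)$, the table shows that every moving party keeps her entry. By $(*)$, every moving party steps forward. This excludes the change from $(1,0)$ to $(0,1)$. So (L3) holds, and all transfer terms of all movers are zero.

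\emph{Pace edges.} Call a mover \emph{ordinary} unless she is an observer whose target also moves. By $(*)$, an ordinary mover steps forward and keeps all her order edges and pace edges. Moving pacers are ordinary, so all pace edges stay satisfied. Since $|2c-c'|\le5M$ on a pace edge, (L2) holds.

\emph{The order within a level.} Consider a level $\ell$ with a mover. It has an ordinary mover, because moving targets are ordinary. Let $x^*$ be the ordinary mover with the largest old counter $c^*$. This counter lies in the rear.

Every agent with a smaller old counter and an order edge to $x^*$ steps forward, since otherwise that edge would break. The only agent who can lack an order edge to $x^*$ is her target or her observer. Her target would have counter $c^*+D>c^*$. If her observer has a smaller counter, it is $c^*-D$. In that case the agent with counter $c^*-1$ steps forward and has index congruent to $1$ modulo $3$. She is ordinary and has an order edge to the observer, so the observer steps forward too. Thus all agents with old counter at most $c^*$ step forward.

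Suppose that an agent $o$ with old counter greater than $c^*$ moves. She is not ordinary, so she is an observer whose target has an old counter $g\le c^*$. Her own old counter is then $g-D+M_\ell$. This is not in the rear, so she steps backward to $g-D$.

For $0<j<D$, consider the agent whose counter is congruent to $g-j$ modulo $M_\ell$, and suppose that this agent is not an observer. If $g-j>T_\ell$, she has stepped forward to $g-j+M_\ell$. Otherwise her old counter is $g-j+M_\ell>c^*$, and she has not moved. In both cases she ends at distance $M_\ell+D-j$ from $o$. There are at least $D/2\ge M/200$ such agents, which contradicts \eqref{eq:barrier}.

So the movers are exactly the agents with old counters $T_\ell+1,\dots,c^*$. Hence (L1) holds with $c^*\le T_\ell+\rho$ in place of $T_\ell$.
\end{proof}

\begin{claim}\label{cl:partner}
The new counters satisfy (L4).
\end{claim}
\begin{proof}
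Suppose that the agent $(\ell,i,z)$ makes step $c$ and receives the item $\langle\ell,i,\alpha\rangle$. For $d\equiv i\pmod{M_\ell}$, put $z_d=\alpha+\gamma_\ell(d)$. Then $z=z_{c+M_\ell}$, and the steps $d$ in the copies $z_d$ and $z_{d+M_\ell}$ are partners. The previous holder of the item is $(\ell,i,z_{c'})$, where $c'$ is her old counter.

We show that $c'\le c$. Otherwise $c'\ge c+M_\ell$, and before the exchange step $d-M_\ell$ had been made in copy $z_d$ for $d=c'$. If this holds for some $d\ge c+2M_\ell$, then by (L4) step $d-M_\ell$ had also been made in copy $z_{d-M_\ell}$, and hence so had step $d-2M_\ell$. By downward induction, step $c$ had already been made in copy $z_{c+M_\ell}=z$. This is a contradiction.

So every mover receives her item from a mover whose old counter is at most her own. Along each cycle of the exchange, the old counters are therefore equal. Hence $c'=c$, and the previous holder makes the partner step.
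\end{proof}

\subsection{Trading Does Not Stop Early}
Define the \emph{time} of step $c$ in level $\ell$ as $2^{-\ell}c$. Partner steps have the same time, and so do the two steps of a checkpoint.

\begin{claim}\label{cl:progress}
If a legal state has an unmade step of time less than $1$, then it has a blocking swap.
\end{claim}
\begin{proof}
Two partner steps together take part in at most one checkpoint. Indeed, their level and number determine the tuple that defines the checkpoint, and only one of their two copies has the parity of that tuple. Call the pair of partner steps \emph{late} if it contains a step that must come second at its checkpoint. The step that must come first then belongs to a pair that is not late.

By (L4), unmade steps come in pairs of partners. Among these pairs choose one of minimum time, and prefer one that is not late. Let its level be $\ell$ and its number be $c$. Its time is less than $1$, so $\ell\ge1$. All steps of smaller time have been made. So both agents have counter $c$, which is $T_\ell+1$ in their respective copies, and by swapping they both make step $c$.

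Consider one of the two copies. Only one agent moves in it, so her watch edge, if she has one, contributes zero. The counters of her level remain consecutive, so she keeps her order edges.

Every counter is the number of an unmade step. By the minimality of the time, the counters $c'$ of level $\ell+1$ satisfy $c'\ge2c$, and the counters $c''$ of level $\ell-1$ satisfy $2c''\ge c$. Hence
\[
2(c+M_\ell)-c'\le2M_\ell\qquad\text{and}\qquad 2c''-(c+M_\ell)\ge-M_\ell .
\]
The other inequalities in (L2) only become easier when her counter increases. So she keeps her pace edges.

If her step belongs to a checkpoint, then either it must come first, or the other step has already been made, by our choice of the pair. In both cases her table entry is unchanged. So all her edge terms are zero, and she gains at least $\delta_xM_\ell-\varepsilon/2>0$. The same holds in the other copy.
\end{proof}

By Claims~\ref{cl:jump}--\ref{cl:partner}, every trading sequence from $\pi_0$ passes only through legal states. Each exchange increases some $T_\ell$ in some copy and decreases none. These numbers are bounded, by $T_0=0$ and \eqref{eq:pace}. This proves part (a) of Lemma~\ref{lem:gears}.

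By Claim~\ref{cl:progress}, a $2$-stable legal state has $T_h\ge2^h-1$ in every copy. An exchange increases $T_h$ by at most $\rho$. So at least $(2^h-1)/\rho\ge2^{h/2}$ exchanges are needed, which proves part (b). \qed

\section{Proof of Lemma \ref{lem:switch}}\label{app:switch}
Let $t=100M$. For each old agent $x$ and each old item $a$, we add $t$ \emph{switches}. A switch has two \emph{teams}, each a clique of $M$ new agents, and two \emph{halls}, each a clique of $M$ new items. One member of the first team, its \emph{link}, is joined to $x$. Every item of the first hall is joined to $a$. There are no other new edges.

The switch is \emph{on} if the first team occupies the first hall and the second team occupies the second. It is \emph{off} if they are placed the other way around. Suppose that every switch is on or off. Then the utilities of the old agents are those of the old market with the valuations
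\[
\tilde v_x(a)=v_x(a)+\sum_{\text{switches of $(x,a)$ that are on}}w_{\{x,\,\mathrm{link}\}} .
\]

By Lemma~\ref{lem:subset} and a union bound, with probability $1-2^{-\Omega(M)}$ the link weights of every pair $(x,a)$ approximate every number in $[t/6,t/3]$ within $2^{-\kappa t}\le\varepsilon/4$. This interval contains $25M+v^*_x(a)-v_x(a)$. So, for every $v^*$, the switches can be set so that $|\tilde v_x(a)-25M-v_x^*(a)|\le\varepsilon/4$.

To define $\omega$, we place each team in its hall as follows. A fixed list of $\lfloor M/2\rfloor$ members, not including the link, choose in turn their most valued remaining item. The other members take the rest. With probability $1-2^{-\Omega(M)}$, the following hold for every team and for both of its possible halls $H$.
\begin{enumerate}[label=(S\arabic*)]
\item For every hall $H'\ne H$, at least $M/10$ of the choosing members value their chosen item more than every item of $H'$.
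\item Any set of at least $M/20$ team edges at one member has total weight more than $2$.
\end{enumerate}
For (S1), each choosing member sees at least $M/2$ items, and her valuations are independent of those of the earlier members. So, conditionally on the earlier members' valuations, her choice beats all $M$ items of $H'$ with probability at least $1/3$. For (S2), it suffices that each member has at most $M/40$ team edges of weight below $1/100$. Chernoff bounds and a union bound give both properties.

\begin{claim}
Along every trading sequence from an allocation extending $\omega$, each team stays in its hall, and every member other than a link values her item at least as much as her initial one.
\end{claim}
\begin{proof}
Assume this before a blocking exchange. A member who is not a link has all her edges satisfied, so she can move only to an item that she values more. This proves the second assertion.

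Suppose that a member of some team moves to another hall $H'$. By (S1), at least $M/10$ members of her team are outside $H'$ after the exchange. Her new item has at most one neighbor outside $H'$. So she loses at least $M/10-1\ge M/20$ team edges, of total weight more than $2$. She gains at most $1$ in valuation and at most $1$ from an edge to an old agent, so she loses overall. Therefore, after the exchange, every new agent is in her own hall or holds an old item.

Suppose now that an old agent $x$ moves into a hall. At most one link is in that hall, and her new item has at most one neighbor outside it. Her new utility is thus at most $1+(3M+6)+2$. Her previous utility was at least $25M-1$, a contradiction. So the old agents keep the old items, and every team stays in its hall.
\end{proof}

The switches never change position, so part (a) holds. An exchange in which no old agent moves only permutes items within halls. It leaves the set of satisfied edges unchanged, so it strictly increases the sum of the new agents' valuations. This can happen only finitely many times in a row, which proves part (b). \qed

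\end{document}
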